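# A Lower Bound for the Best Solution of Latent Low Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent low rank representation (LatLRR) is meant to produce a block diagonal affinity matrix when the subspaces have too few samples. Zhang, Lin and Zhang showed that its nuclear norm formulation has a continuum of solutions, most of which do not minimize rank, and asked how to choose the best one. We determine how good that choice can be, even when it uses the true labels. For $K$ undersampled random subspaces of $\mathbb R^D$, we find the exact limit of the smallest fraction of affinity that joins different subspaces. It is at least $(1-1/K)H/(H+D)$, where $H$ is the number of missing samples, and it can be approached without labels. We also show that the solutions which do minimize rank are worse than the best solution by an unbounded factor.

## 1 Introduction

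Many data sets lie near a union of linear subspaces. A common way to separate the subspaces is to express the samples in terms of each other and read the coefficients as affinities. Ideally the coefficient matrix is block diagonal, with one block per subspace. Low rank representation (LRR) has this property exactly when the spans of the clusters are independent [10, 20]. However, LRR returns the identity matrix when the samples are linearly independent. Liu and Yan [11] proposed LatLRR to repair this by modeling the effect of unobserved samples.

Zhang, Lin and Zhang [17] solved noiseless LatLRR in closed form. They found that the nuclear norm formulation has many solutions, and that only special ones minimize rank. They left the choice of the best solution as future work. With Gao, they later proposed taking the sparsest one [18, 19]. The solution set also contains the closed form outputs of least squares regression [13] and fixed rank representation [12]. We know of no earlier bound on what a choice from this set can achieve.

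We measure the distance from the block diagonal ideal as follows.

**Definition 1 (Leakage).** Let $c(i)$ be the subspace of sample $i$. The leakage of a non-diagonal matrix $Z$ is
$$\ell(Z)=\sum_{c(i)\ne c(j)}Z_{ij}^2\Big/\sum_{i\ne j}Z_{ij}^2 .$$

The diagonal is excluded because it links no two samples. Thus $\ell(Z)$ is the probability that a step of the stationary random walk with edge weights $Z_{ij}^2$ changes subspace.

**Definition 2 (Best Solution Problem).** Find the infimum of $\ell(Z)$ over the non-diagonal solutions $Z$ of the nuclear norm formulation of LatLRR.

The minimizer may depend on the labels. So a lower bound for this problem applies to every selection rule.

Our contributions are the following.

1. For generic samples from subspaces that do not split into orthogonal groups, every block diagonal solution is a multiple of the LRR solution.
2. For undersampled random subspaces, we find the exact limit of the best solution problem. We bound it below by a simple function of the number of missing samples.
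3. We find the order of the best leakage among the solutions that also minimize rank. Requiring the nuclear norm to be a valid surrogate costs a logarithmic factor.

## 2 Latent Low Rank Representation

### 2.1 Summary of Main Notations

We write $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the nuclear, operator and Frobenius norms, and $X^\dagger$ for the pseudo-inverse. The data matrix $X=[X_1,\dots,X_K]\in\mathbb R^{D\times N}$ has $K\ge2$ clusters and skinny SVD $U_X\Sigma_XV_X^T$. The coordinate projection onto cluster $a$ is $P_a$. The Gram matrix $G=X^TX$ has eigenvalues $\lambda_l$ and unit eigenvectors $v_l$. "With high probability" (whp) means with probability tending to one.

### 2.2 Low Rank Subspace Clustering Models

LRR minimizes $\|Z\|_*$ subject to $X=XZ$, and its solution is $X^\dagger X$ [10]. Following [17], the original and the heuristic LatLRR are
$$\min_{Z,L}\ \operatorname{rank}Z+\operatorname{rank}L\quad\text{s.t. } X=XZ+LX,\tag{1}$$
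$$\min_{Z,L}\ \|Z\|_*+\|L\|_*\quad\text{s.t. } X=XZ+LX.\tag{2}$$

**Lemma 1 ([17]).** The solutions of (2) are $Z=V_XWV_X^T$, $L=U_X(I-W)U_X^T$, where $W$ commutes with $\Sigma_X$ and $0\preceq W\preceq I$. Such a pair solves (1) if and only if $W^2=W$.

We call these matrices $Z$ *solutions*, and call them *valid* when $W^2=W$.

### 2.3 Random Subspaces with Insufficient Samples

Let $X_a=U_aA_a$. The bases $U_a\in\mathbb R^{D\times d}$ have $N(0,1/D)$ entries and the coefficients $A_a\in\mathbb R^{d\times n}$ have $N(0,1/d)$ entries, all independent. So there are $N=Kn$ samples from $K$ uniformly random subspaces of dimension $d<D$. We fix $K$ and let $n\to\infty$ with
$$n/d\to\delta\in(0,1),\qquad N/D\to\gamma\in(0,1).$$
Spanning the subspaces would take $H=K(d-n)$ further samples. Put
$$\beta=\lim H/D=\gamma(1-\delta)/\delta .$$

Almost surely $G$ is invertible with distinct eigenvalues. So LRR returns $I$, which is the situation LatLRR was designed for. The solutions are the matrices
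$$Z_w=\sum_l w_lv_lv_l^T,\qquad w\in[0,1]^N,$$
and the valid ones have $w\in\{0,1\}^N$. Scaling $Z$ or adding a multiple of $I$ does not change $\ell(Z)$. Hence in the best solution problem we may let $w$ range over $\mathbb R^N$.

Let $T=\operatorname{diag}(A_1^TA_1,\dots,A_K^TA_K)$. Given $T$, the rows of $X$ are independent $N(0,T/D)$ vectors. So $X$ has density proportional to
$$\exp\big(-\tfrac D2\operatorname{tr}(T^{-1}G)\big).\tag{3}$$
The spectral distribution of $T$ tends to the Marchenko–Pastur law
$$d\mu=\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi\delta t}\,dt,\qquad t_\pm=(1\pm\sqrt\delta)^2 .$$
The limiting overlap between the eigenvectors of $T$ and $G$ was found by Ledoit and Péché.

**Lemma 2 ([8, 16]).** Let $T$ be any sequence of positive definite matrices whose spectral distributions tend to $\mu$, with eigenpairs $(t_x,e_x)$. Let $X$ have density (3). Then the spectral distribution of $G$ tends to a law $\nu$ with a continuous density. Its transform $m(z)=\int(\lambda-z)^{-1}d\nu$ extends continuously to $(0,\infty)$ and satisfies
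$$m(z)=\int\frac{d\mu(t)}{t\zeta(z)-z},\qquad \zeta(z)=1-\gamma-\gamma zm(z).\tag{4}$$
The measure with mass $\langle e_x,v_l\rangle^2/N$ at each point $(t_x,\lambda_l)$ converges weakly, almost surely, to
$$d\Pi=\frac{\gamma\lambda t}{|t\zeta(\lambda)-\lambda|^2}\,d\mu(t)\,d\nu(\lambda).\tag{5}$$

For $f\in L^2(\nu)$ let $\mathcal Pf(t)=\mathbb E_\Pi[f(\lambda)\mid t]$. The maximal correlation $\rho$ of $\Pi$ is defined by
$$\rho^2=\sup_f\ \operatorname{Var}_\mu(\mathcal Pf)/\operatorname{Var}_\nu(f).$$
It depends only on $\delta$ and $\gamma$.

## 3 Analysis on the Best Solution of LatLRR

The first theorem holds for arbitrary subspaces and sample sizes.

**Theorem 1.** Suppose that the subspaces cannot be split into two nonempty, mutually orthogonal groups. Then for Lebesgue almost every choice of samples in them, every block diagonal solution is a multiple of $X^\dagger X$.

The remaining theorems concern the model of Section 2.3.

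**Theorem 2.** The infimum of $\ell(Z)$ over all non-diagonal solutions converges in probability to
$$\ell^*=(1-1/K)(1-\rho^2).$$
For each $\varepsilon>0$ there is a polynomial $f$, depending only on $\delta,\gamma,\varepsilon$, with $\ell(f(G))\le\ell^*+\varepsilon$ whp.

So tuning $N$ weights with the true labels gains nothing over a fixed function of $G$.

**Theorem 3.** We have
$$\frac{\beta}{1+\beta}\ \le\ \frac{\ell^*}{1-1/K}\ \le\ \min\Big\{\frac{\beta+\gamma}{1+\beta+\gamma},\ \frac{\beta}{1+\beta-\gamma}\Big\}.$$
The two upper bounds are attained by multiples of $G$ and $G^{-1}$, respectively.

The two sides differ by a factor of at most $1/(1-\min\{\delta,\gamma\})$. So the lower bound is sharp as $\delta\to0$ or $\gamma\to0$.

For example, take ten independent subspaces with $D=10d$ and $n=d/10$. In the limit every solution has leakage above $42\%$, while the plain Gram matrix has leakage $45\%$. With $n>d$, LRR would have leakage zero.

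**Theorem 4.** There are $c,C,\gamma_0>0$, depending only on $\delta$, such that for $\gamma<\gamma_0$, whp
$$c\,\gamma\log(1/\gamma)\ \le\ \min\{\ell(Z): Z\text{ valid and non-diagonal}\}\ \le\ C\,\gamma\log(1/\gamma).$$

For fixed $\delta$, Theorem 3 shows that $\ell^*$ has order $\gamma$. So for small $\gamma$, the best solutions are among the counterexamples of [17], which fail to minimize rank.

**Remark.** These bounds describe the solution set, and the data themselves are easy to separate. Fix a sample, and condition on its coefficients and its basis. Its inner products with its own cluster are independent Gaussians with variance about $1/d+1/D$. Those with other clusters are conditionally Gaussian with variance about $1/D$. Hence its largest absolute inner product is whp with its own cluster, as exploited in [7]. Entrywise post-processing can therefore escape the bounds, and we claim no lower bound on the final misclassification rate.

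## 4 Proofs

### 4.1 Proof of Theorem 1

We may take the samples to be independent standard Gaussian vectors in their subspaces, since this law has the same null sets as Lebesgue measure. By Lemma 1, a solution $Z$ is symmetric, commutes with $G$, and vanishes on $\operatorname{Null}(X)$. If $Z=\operatorname{diag}(Z_1,\dots,Z_K)$, then
$$Z_aX_a^TX_b=X_a^TX_bZ_b\quad\text{for all }a,b.\tag{6}$$

Almost surely the nonzero singular values of $X_a$ are distinct. Let $p_{a,i}$ and $r_{a,i}$ be the corresponding left and right singular vectors. Since $Z_a$ vanishes on $\operatorname{Null}(X_a)$, the case $a=b$ of (6) gives $Z_a=\sum_iz_{a,i}r_{a,i}r_{a,i}^T$. The case $a\ne b$ then gives
$$(z_{a,i}-z_{b,j})\langle p_{a,i},p_{b,j}\rangle=0 .$$

Up to sign, $p_{a,i}$ and $p_{b,j}$ are independent and uniform on the unit spheres of their subspaces. Their inner product is almost surely nonzero unless the two subspaces are orthogonal. By the hypothesis, all $z_{a,i}$ therefore equal one number $z$.

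If $z\ne0$, then $Z/z$ is an orthogonal projection, and
$$\operatorname{Null}(Z)=\bigoplus_a\operatorname{Null}(X_a)\subset\operatorname{Null}(X)\subset\operatorname{Null}(Z).$$
Thus $Z=zX^\dagger X$. ∎

### 4.2 Proof of Theorem 2

We first quote two groups of standard results.

**Lemma 3.**

(a) [15] Define $\tau_i\in[t_-,t_+]$ by $\mu([t_-,\tau_i])=i/n$. Whp the increasingly ordered eigenvalues of $A_a^TA_a$ satisfy $\max_i|t_{a,i}-\tau_i|\le n^{-3/5}$.

(b) [4] Let $k\le D$. The singular values of a $D\times k$ matrix of independent $N(0,1/D)$ entries lie within $\sqrt{k/D}+\varepsilon$ of $1$, except with probability $2e^{-D\varepsilon^2/2}$.

In particular, whp the spectra of $T$ and $G$ lie in a fixed compact interval $\Lambda\subset(0,\infty)$.

**Lemma 4 (Bakry–Émery, see [2, §4.4]; Otto–Villani [14]).** Let $\Gamma$ be a product of special orthogonal groups, each of matrix size at least $k$, with the Frobenius metric. Consider the law with density proportional to $e^{-\Phi}$, where $\Phi$ is smooth and $\operatorname{Hess}\Phi+(k-2)/4\ge\kappa>0$. Then:

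(a) $\operatorname{Var}F\le\kappa^{-1}\mathbb E\|\nabla F\|^2$ for smooth $F$.

(b) $\mathbb P(|F-\mathbb EF|>\varepsilon)\le2\exp(-\kappa\varepsilon^2/2M^2)$ if $F$ is $M$-Lipschitz.

(c) Its $2$-Wasserstein distance from the law with smooth potential $\Phi_1$ is at most $\kappa^{-1}\sup\|\nabla(\Phi_1-\Phi)\|$.

Condition on a $T$ satisfying Lemma 3(a). Change basis inside each cluster so that $T$ is diagonal, with entries $t_x$ indexed by $x=(a,i)$. This preserves every $\|P_aZP_b\|_F$. Let $T'$ be the diagonal matrix with entries $\tau_x=\tau_i$. Then
$$\|T^{-1}-T'^{-1}\|_F\to0.\tag{7}$$

Cut $\{1,\dots,n\}$ into $q$ consecutive intervals whose lengths differ by at most one. The *band* $B_k$ consists of all $(a,i)$ with $i$ in the $k$th interval. Let $\Psi_k$ be its coordinate projection, and put
$$E_qZ=\sum_k\langle\Psi_k,Z\rangle\Psi_k/|B_k|.$$
The density of $\mu$ vanishes only at the endpoints, like a square root. So for large $n$, the numbers $t_x$ and $\tau_x$ vary by at most $Cq^{-2/3}$ within a band. In this subsection $C$ depends only on $K,\delta,\gamma$.

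The key fact is that $Z-E_qZ$ is spread evenly over the blocks, for all solutions at once.

**Proposition 1.** Fix a large $q$ and $a\neq b$. Whp, every $Z=Z_w$ with $\|w\|_2=1$ satisfies
$$\Big|\,\|P_aZP_b\|_F^2-K^{-2}\big(1-\|E_qZ\|_F^2\big)\Big|\le Cq^{-1/3}.$$

*Proof.* **Step 1: a hidden rotation.** Let $\Gamma=\prod_kSO(|B_k|)$. Given $X$, draw $R\in\Gamma$ with density proportional to $e^{-\Phi_T}$, where
$$\Phi_T(R)=\tfrac D2\operatorname{tr}(T^{-1}RGR^T).$$
By (3), replacing $X$ by $XR^T$ resamples it from its conditional law on its $\Gamma$-orbit. So $RGR^T$ has the law of $G$. It therefore suffices to prove the claim for the matrices $Y_w=RZ_wR^T$. Note that $E_qY_w=E_qZ_w$.

Let a subscript $k$ denote restriction to $B_k$, and let $\theta_k$ be one of the $\tau_x$ in that band. By Lemma 3(b), whp
$$\|G_k-\theta_kI\|_2\le Cq^{-1/2}\quad\text{for all }k.\tag{8}$$
Fix such a $G$. Up to an additive constant,
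$$\Phi_{T'}(R)=\tfrac D2\sum_k\operatorname{tr}\big((T_k'^{-1}-\theta_k^{-1}I)\,R_k(G_k-\theta_kI)R_k^T\big).$$
Along a unit speed geodesic $e^{sS}R$, its second derivative is at most $CNq^{-2/3}q^{-1/2}$ in absolute value. The curvature term $(|B_k|-2)/4$ is about $N/4q$. So for large $q$, Lemma 4 applies to $\Phi_{T'}$ with $\kappa=N/8q$. This use of curvature for Gibbs measures on compact groups is familiar from, for example, [6].

By (7) and (8), $\|\nabla(\Phi_T-\Phi_{T'})\|=o(N)$. By Lemma 4(c), the two laws are at Wasserstein distance $o(1)$. The supremum over $w$ that we must bound is a $4$-Lipschitz function of $R$. We may therefore draw $R$ with potential $\Phi_{T'}$ from now on.

**Step 2: the mean.** Fix a unit vector $w$. Write $Y=Y_w$ and $z_x=\mathbb EY_{xx}$. The law of $Y$ is invariant under conjugation by any element of $\Gamma$ that commutes with $T'$.

Flipping the signs of two coordinates in a band shows that off-diagonal entries have mean zero. For each $i$ separately, we may also permute $(1,i),\dots,(K,i)$, changing one sign if needed to keep determinant one. Hence for $i\ne j$, the number $\mathbb EY_{(a,i),(b,j)}^2$ is the same for all $K^2$ pairs of clusters.

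The gradient of $Y_{xy}$ has norm at most $\|Ye_x\|+\|Ye_y\|$. By Lemma 4(a), the variances of all entries with $i=j$ add up to $O(1/\kappa)$. Thus, uniformly in $w$,
$$\mathbb E\|P_aYP_b\|_F^2=K^{-2}\Big(1-\sum_xz_x^2\Big)+o(1).\tag{9}$$

For $x\ne y$ in one band, differentiate along $S=e_xe_y^T-e_ye_x^T$. The derivative of $Y_{xy}$ is $Y_{yy}-Y_{xx}$. Integration by parts gives
$$z_y-z_x=D(\tau_x^{-1}-\tau_y^{-1})\,\mathbb E\big[Y_{xy}(RGR^T)_{xy}\big].\tag{10}$$
Average over $y\in B_k$, and let $\bar z_k$ be the mean of $z$ on $B_k$. The Cauchy–Schwarz inequality and (8) give
$$|z_x-\bar z_k|\le Cq\cdot q^{-2/3}q^{-1/2}\,(\mathbb E\|Ye_x\|^2)^{1/2}.$$
Square this and sum over $x$. Since $\sum_k|B_k|\bar z_k^2=\|E_qZ_w\|_F^2$, we get
$$0\le\sum_xz_x^2-\|E_qZ_w\|_F^2\le Cq^{-1/3}.\tag{11}$$

**Step 3: uniformity.** Consider the bilinear form $F(w,w')=\operatorname{tr}(P_aY_wP_bY_{w'})$, which has norm at most one. As a function of $R$, it has Lipschitz constant at most
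$$4\min\{\|w\|_\infty\|w'\|_2,\ \|w\|_2\|w'\|_\infty\}.$$
Indeed, its derivative along $S$ is a sum of four traces, each containing $S$, $Y_w$ and $Y_{w'}$ once.

We separate large and small entries, in the spirit of [5]. Every unit vector is the sum of two vectors in the unit ball: a *sparse* one with at most $\sqrt N$ nonzero entries, and a *flat* one with entries at most $N^{-1/4}$ in size. The sparse vectors contain an $\varepsilon$-net of size $\exp(O(\sqrt N\log N))$. The flat vectors contain one of size $\exp(O(N))$.

By Lemma 4(b), $|F-\mathbb EF|>\varepsilon$ has probability at most $2e^{-\kappa\varepsilon^2/32}$ for two sparse vectors. If either vector is flat, the probability is at most $2e^{-\kappa\varepsilon^2\sqrt N/32}$. Both union bounds tend to zero.

Hence $\sup_{\|w\|_2=1}|F(w,w)-\mathbb EF(w,w)|\to0$ in probability. Together with (9) and (11), this proves the proposition. ∎

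Next we replace the weights $w_l$ by a function of $\lambda_l$. Given a finite partition of $\mathbb R$ into intervals, let $f_w$ be the step function whose value on a cell is the mean of the $w_l$ with $\lambda_l$ in that cell. Let $s_w^2=N^{-1}\sum_l(w_l-\bar w)^2$, where $\bar w$ is the mean of all the weights.

**Proposition 2.** For each $\varepsilon>0$ there is a finite partition into intervals of positive $\nu$-measure with the following property. For large $n$, with probability at least $1-\varepsilon$, every non-diagonal $Z_w$ satisfies
$$\ell(Z_w)\ge(1-1/K)\big(1-\operatorname{Var}_\mu(\mathcal Pf_w)/s_w^2\big)-\varepsilon .$$

*Proof.* Normalize so that $\bar w=0$ and $\|w\|_2=1$. The denominator of $\ell(Z_w)$ is then at most one. By Proposition 1 with a large fixed $q$, it suffices to show
$$\|E_qZ_w\|_F^2\le N\operatorname{Var}_\mu(\mathcal Pf_w)+\varepsilon/2.\tag{12}$$

Fix a band $B_k$. Put $\psi_{lh}=v_l^T\Psi_kv_h$, $b_{lh}=v_l^TT^{-1}v_h$ and $d_l=\psi_{ll}\in[0,1]$. We show that $d_l$ is nearly constant on short spectral intervals. Finer results of this kind are known [9], but a short argument suffices here.

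By (3), given the eigenvalues, the eigenvectors have density proportional to $\exp(-\frac D2\sum_l\lambda_lb_{ll})$ with respect to Haar measure. Rotate $v_l$ towards $v_h$ in their common plane. The derivative of $\psi_{lh}(d_l-d_h)$ is $4\psi_{lh}^2-(d_l-d_h)^2$. The derivative of the log density is $-D(\lambda_l-\lambda_h)b_{lh}$. Integration by parts gives, conditionally on the eigenvalues,
$$\mathbb E(d_l-d_h)^2\le4\,\mathbb E\psi_{lh}^2+D|\lambda_l-\lambda_h|\,\mathbb E|\psi_{lh}b_{lh}|.\tag{13}$$

Write $l\sim_jh$ if $\lambda_l$ and $\lambda_h$ lie in the same dyadic interval of length $2^{-j}$. We have
$$\sum_{j:\,l\sim_jh}2^j|\lambda_l-\lambda_h|\le2,\qquad \sum_{l,h}\psi_{lh}^2\le N,\qquad\sum_{l,h}|\psi_{lh}b_{lh}|\le CN.$$
So for fixed $J$ and large $n$, (13) yields
$$\sum_{j=1}^J2^j\,\mathbb E\sum_{l\sim_jh}(d_l-d_h)^2\le CN^2 .$$
Some level $j$ contributes at most $CN^2/J$.

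Let $\bar d_l$ be the mean of $d$ over the cell of $\lambda_l$ at that level. On a cell with $r$ eigenvalues, $\sum_{l,h}(d_l-d_h)^2=2r\sum_l(d_l-\bar d_l)^2$. The cells that meet $\Lambda$ and have $r<2^{-j}N/\sqrt J$ hold at most $CN/\sqrt J$ eigenvalues in total. Treating the two kinds of cells separately gives
$$\mathbb E\sum_l(d_l-\bar d_l)^2\le CN/\sqrt J+o(N).$$

Refining the partition can only decrease this sum. So the bound holds at level $J$ for every band. Merge each $\nu$-null cell into a nearest cell of positive measure, which costs $o(N)$. By Markov's inequality, for any $\eta>0$ we can choose $J$ so that, with probability at least $1-\varepsilon/2$, every band has $\sum_l(d_l-\bar d_l)^2\le\eta^2N$.

On this event, $\langle\Psi_k,Z_w\rangle=\sum_lw_ld_l$ is within $\eta\sqrt N$ of $\sum_lw_l\bar d_l=\sum_lf_w(\lambda_l)d_l$.

Let $Q_1,\dots,Q_q$ be the consecutive intervals of $\mu$-measure $1/q$. Whp each cell holds a positive fraction of the eigenvalues, so $\|f_w\|_\infty=O(N^{-1/2})$. Apply Lemma 2 to the finitely many products of a $Q_k$ with a cell. Uniformly in $w$,
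$$\sum_lf_w(\lambda_l)d_l=N\int_{Q_k}\mathcal Pf_w\,d\mu+o(\sqrt N),\qquad\int f_w\,d\nu=o(N^{-1/2}).$$
Since $\|E_qZ_w\|_F^2=\sum_k\langle\Psi_k,Z_w\rangle^2/|B_k|$, Jensen's inequality gives
$$\|E_qZ_w\|_F\le\big(N\operatorname{Var}_\mu(\mathcal Pf_w)\big)^{1/2}+2q\eta+o(1).$$
The left side is at most one, so a small $\eta$ gives (12). ∎

**Proposition 3.** Let $f$ be bounded on $\Lambda$ and continuous $\nu$-almost everywhere, with $\operatorname{Var}_\nu f>0$. Then, in probability,
$$\ell(f(G))\to(1-1/K)\big(1-\operatorname{Var}_\mu(\mathcal Pf)/\operatorname{Var}_\nu f\big).$$

*Proof.* Assume $\int f\,d\nu=0$ and put $Z=f(G)$. By Lemma 2,
$$\frac{\|Z\|_F^2}N\to\operatorname{Var}_\nu f,\qquad \frac{\|E_qZ\|_F^2}N\to q\sum_k\Big(\int_{Q_k}\mathcal Pf\,d\mu\Big)^2.$$
The last expression tends to $\operatorname{Var}_\mu(\mathcal Pf)$ as $q\to\infty$. So Proposition 1 gives the limit of the numerator of $\ell(Z)$, divided by $N$.

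It remains to show that $\sum_iZ_{ii}^2=o(N)$ in the original basis. By approximation in $L^2(\nu)$, we may assume that $f$ is a polynomial. We drop the conditioning on $T$. By symmetry, $\mathbb EZ_{ii}=N^{-1}\mathbb E\operatorname{tr}Z\to0$. The gradient of $Z_{ii}$ with respect to the $U_a$ and $A_a$ is bounded by a polynomial in their operator norms. So the Gaussian Poincaré inequality gives $\operatorname{Var}Z_{ii}=O(1/N)$. ∎

We can now prove Theorem 2.

*Proof.* For the partition of Proposition 2, the fraction of eigenvalues in each cell tends to its $\nu$-measure. So, uniformly in $w$,
$$\operatorname{Var}_\mu(\mathcal Pf_w)\le\rho^2\operatorname{Var}_\nu f_w\le(\rho^2+o(1))\,s_w^2 .$$
Since $\varepsilon$ is arbitrary, Proposition 2 gives the lower bound. Polynomials are dense in $L^2(\nu)$, so Proposition 3 gives the upper bound and the last claim. ∎

### 4.3 Proof of Theorem 3

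Define
$$\mathcal E(u)=\iint tt'\Big(\frac{u(t)-u(t')}{t-t'}\Big)^2d\mu(t)\,d\mu(t').$$
The next result is a Cramér–Rao bound for rotations of $T$.

**Proposition 4.** Every $f\in L^2(\nu)$ satisfies $\operatorname{Var}_\nu f-\operatorname{Var}_\mu(\mathcal Pf)\ge\gamma\,\mathcal E(\mathcal Pf)$. If $f$ is a polynomial, so is $\mathcal Pf$.

*Proof.* Let $f$ be a polynomial and $Z=f(G)$. In Lemma 2, take $T$ diagonal with distinct entries in $[t_-,t_+]$. By Wick's formula, $\mathbb EZ=u_N(T)$ for a polynomial $u_N$ of degree at most $\deg f$. Its coefficients are polynomials in $1/D$ and the numbers $\operatorname{tr}(T^j)/D$, so they converge. By Lemma 2, the limit of $u_N$ is $\mathcal Pf$.

We have $f(RGR^T)=Rf(G)R^T$ for every rotation $R$. So the integration by parts that gave (10) applies to (3) in every coordinate plane:
$$u_N(t_y)-u_N(t_x)=D(t_x^{-1}-t_y^{-1})\,\mathbb E[Z_{xy}G_{xy}].$$
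Since $\mathbb EG_{xy}^2=t_xt_y/D$ for $x\ne y$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|Z\|_F^2\ge\sum_xu_N(t_x)^2+\frac1D\sum_{x\ne y}t_xt_y\Big(\frac{u_N(t_x)-u_N(t_y)}{t_x-t_y}\Big)^2 .$$
Divide by $N$, pass to the limit, and subtract $(\int f\,d\nu)^2$. For general $f$, approximate by polynomials and use Fatou's lemma. ∎

We also need a weighted form of the free Poincaré inequality. The Chebyshev expansion below is the usual proof in the semicircle case [3].

**Lemma 5.** Every polynomial $u$ satisfies $\mathcal E(u)\ge\frac{1-\delta}{\delta}\operatorname{Var}_\mu u$.

*Proof.* Substitute $t=1+\delta-\sqrt\delta\,s$. Then $t\,d\mu$ becomes the semicircle law on $[-2,2]$. Expand $u=\sum_jc_j\varphi_j(s)$ in its orthonormal Chebyshev polynomials. The identity
$$\frac{\varphi_j(s)-\varphi_j(s')}{s-s'}=\sum_{k=0}^{j-1}\varphi_k(s)\varphi_{j-1-k}(s')$$
gives $\mathcal E(u)=\delta^{-1}\sum_jjc_j^2$.

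The generating function $1/t=\sum_k\delta^{k/2}\varphi_k(s)$ gives $\int\varphi_k\,d\mu=\delta^{k/2}$. Using $\varphi_j\varphi_k=\sum_{l=0}^{\min(j,k)}\varphi_{j+k-2l}$ and then the Cauchy–Schwarz inequality, we get
$$\operatorname{Var}_\mu u=\sum_{l\ge1}\Big(\sum_{j\ge l}\delta^{(j-l)/2}c_j\Big)^2\le\frac1{1-\delta}\sum_jjc_j^2 .\qquad∎$$

We can now prove Theorem 3.

*Proof.* Proposition 4 and Lemma 5 give $\operatorname{Var}_\nu f\ge(1+\beta)\operatorname{Var}_\mu(\mathcal Pf)$ for all polynomials. So $\rho^2\le1/(1+\beta)$, which is the lower bound.

For the upper bounds, write $G^{\pm1}=T^{\pm1/2}\Omega^{\pm1}T^{\pm1/2}$, where $\Omega$ is a white Wishart matrix independent of $T$. Let $(\alpha,\sigma^2)$ be the limiting spectral mean and variance of $\Omega^{\pm1}$. They are
$$(1,\gamma)\ \text{ for }\Omega,\qquad \big((1-\gamma)^{-1},\ \gamma(1-\gamma)^{-3}\big)\ \text{ for }\Omega^{-1}.$$
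The mean and variance of $t^{\pm1}$ under $\mu$ are the same, with $\delta$ in place of $\gamma$.

Take $f(\lambda)=\lambda^{\pm1}$. Orthogonal invariance of $\Omega$ gives
$$\mathcal Pf=\alpha t^{\pm1},\qquad\operatorname{Var}_\nu f-\operatorname{Var}_\mu(\mathcal Pf)=\sigma^2\Big(\int t^{\pm1}d\mu\Big)^2 .$$
The ratio of this difference to $\operatorname{Var}_\mu(\mathcal Pf)$ is $\gamma/\delta=\beta+\gamma$ for $G$, and $\beta/(1-\gamma)$ for $G^{-1}$. Now apply Proposition 3. ∎

### 4.4 Proof of Theorem 4

In this subsection, constants depend only on $\delta$. The logarithm comes from the cost of a jump in an $H^{1/2}$ energy, an effect known from [1].

**Lemma 6.** Let $0\le u\le1$ and $\mathcal N=\int u(1-u)\,d\mu$. If $\mathcal N\ge\gamma\,\mathcal E(u)$, then $\mathcal N\ge c\gamma\log(1/\gamma)\operatorname{Var}_\mu u$.

*Proof.* Cut $[t_-,t_+]$ into $M=2^j$ cells of equal length $h$. Let $\mu_k$ be their masses and $\bar u_k$ the means of $u$ on them. The formula for $\mu$ gives
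$$cM^{-3/2}\min\{k,M+1-k\}^{1/2}\le\mu_k\le C/M.$$
Let $r_k$ be the smaller of $\mu_1+\dots+\mu_k$ and its complement. Then $r_k\le CM^2\mu_k\mu_{k+1}$ and $1/\mu_k\le CM^2$.

Let cell $k_0$ contain the median of $\mu$. Since $0\le u\le1$,
$$\begin{aligned}\operatorname{Var}_\mu u\le\int|u-\bar u_{k_0}|\,d\mu&\le\sum_k\int_{\text{cell }k}|u-\bar u_k|\,d\mu+\sum_{k<M}r_k|\bar u_{k+1}-\bar u_k|\\&\le CM^2\iint_{|t-t'|\le2h}|u(t)-u(t')|\,d\mu\,d\mu .\end{aligned}$$
For $a,b\in[0,1]$ we have $|a-b|\le(a-b)^2+a(1-a)+b(1-b)$. Therefore
$$\operatorname{Var}_\mu u\le C4^j\iint_{|t-t'|\le C2^{-j}}(u(t)-u(t'))^2\,d\mu\,d\mu+C2^j\mathcal N .$$

Sum over $1\le j\le J=\lceil\log_2(1/\gamma)\rceil$. The kernels add up to at most $C/(t-t')^2$. So
$$J\operatorname{Var}_\mu u\le C\mathcal E(u)+C2^J\mathcal N\le C\mathcal N/\gamma.\qquad∎$$

We can now prove Theorem 4.

*Proof.* **Lower bound.** Take the partition of Proposition 2 and a nonconstant $w\in\{0,1\}^N$. Put $p=\int f_w\,d\nu$ and $u=\mathcal Pf_w$, and define $\mathcal N$ as in Lemma 6.

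Both $p/\bar w$ and $(1-p)/(1-\bar w)$ tend to one uniformly in $w$, because the cell frequencies converge to positive limits. Hence
$$s_w^2=\bar w(1-\bar w)=(1+o(1))\,p(1-p),\qquad p(1-p)=\mathcal N+\operatorname{Var}_\mu u .$$
Since $f_w^2\le f_w$, Proposition 4 gives
$$\mathcal N\ge\int f_w^2\,d\nu-\int u^2\,d\mu\ge\gamma\,\mathcal E(u).$$
By Lemma 6, $\mathcal N/(\mathcal N+\operatorname{Var}_\mu u)\ge c\gamma\log(1/\gamma)$. Proposition 2, with $\varepsilon$ arbitrarily small, gives the lower bound.

**Upper bound.** The Stieltjes transform of $\mu$ is bounded, so (4) gives $|\zeta m|\le C$. Thus $|\zeta|\,|1-\gamma-\zeta|\le C\gamma$ on the half disc $\{|z|<17,\ \operatorname{Im}z>0\}$. For small $\gamma$ this rules out $|\zeta|=1/2$ there.

Since $|\zeta(i)-1|\le2\gamma$, continuity gives $|\zeta|>1/2$ on the whole half disc. Hence $|m|\le C$ and $|\zeta-1|\le C\gamma$ there. As $\nu$ is supported in $[0,16]$, its density is at most $C$. By (5), there is $C_1$ such that the Lebesgue density of $\Pi$ is at most $C\gamma/(t-\lambda)^2$ when $|t-\lambda|\ge C_1\gamma$.

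Let $f$ be the indicator of $(\lambda_0,\infty)$, where $\lambda_0$ is a median of $\nu$. Then $f(G)$ is a valid solution and $\operatorname{Var}_\nu f=1/4$. Conditional expectation minimizes squared error, so
$$\operatorname{Var}_\nu f-\operatorname{Var}_\mu(\mathcal Pf)\le\int(f(\lambda)-f(t))^2d\Pi .$$
The right side is the probability that $t$ and $\lambda$ lie on opposite sides of $\lambda_0$. Pairs with $|t-\lambda|<C_1\gamma$ contribute $O(\gamma)$, since $\mu$ has a bounded density. The other pairs contribute $O(\gamma\log(1/\gamma))$, by the bound on the density of $\Pi$. Proposition 3 completes the proof. ∎

## 5 Conclusions

Choosing among the solutions of noiseless LatLRR cannot make up for missing samples. On undersampled random subspaces, every solution leaks asymptotically at least $(1-1/K)H/(H+D)$ of its affinity. When $n\ll d$ or $N\ll D$, the Gram matrix or its inverse is already nearly optimal. The failure of the nuclear norm as a surrogate, found in [17], is useful in this model: the solutions that minimize rank lose a further factor of order $\log(D/N)$.

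We have not found a closed form for $\rho$ at general $\delta$ and $\gamma$. The corresponding limits for the affinity $|Z_{ij}|$, and for LatLRR with a sparse noise term, also remain open.

## References

1. Alberti, G., Bouchitté, G., Seppecher, P.: Un résultat de perturbations singulières avec la norme $H^{1/2}$. C. R. Acad. Sci. Paris 319 (1994)
2. Anderson, G., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press (2010)
3. Biane, P.: Logarithmic Sobolev inequalities, matrix models and free entropy. Acta Math. Sinica 19 (2003)
4. Davidson, K., Szarek, S.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1 (2001)
5. Friedman, J., Kahn, J., Szemerédi, E.: On the second eigenvalue in random regular graphs. STOC (1989)
6. Guionnet, A., Novak, J.: Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion. J. Funct. Anal. 268 (2015)
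7. Heckel, R., Bölcskei, H.: Robust subspace clustering via thresholding. IEEE Trans. Inf. Theory 61 (2015)
8. Ledoit, O., Péché, S.: Eigenvectors of some large sample covariance matrix ensembles. Probab. Theory Relat. Fields 151 (2011)
9. Lin, Z., Pan, G.: Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. Preprint (2024)
10. Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., Ma, Y.: Robust recovery of subspace structures by low-rank representation. IEEE Trans. PAMI 35 (2013)
11. Liu, G., Yan, S.: Latent low-rank representation for subspace segmentation and feature extraction. ICCV (2011)
12. Liu, R., Lin, Z., De la Torre, F., Su, Z.: Fixed-rank representation for unsupervised visual learning. CVPR (2012)
13. Lu, C., Min, H., Zhao, Z., Zhu, L., Huang, D., Yan, S.: Robust and efficient subspace segmentation via least squares regression. ECCV (2012)
14. Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173 (2000)
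15. Pillai, N., Yin, J.: Universality of covariance matrices. Ann. Appl. Probab. 24 (2014)
16. Silverstein, J., Choi, S.: Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivariate Anal. 54 (1995)
17. Zhang, H., Lin, Z., Zhang, C.: A counterexample for the validity of using nuclear norm as a convex surrogate of rank. ECML PKDD (2013), arXiv:1304.6233
18. Zhang, H., Lin, Z., Zhang, C., Gao, J.: Robust latent low rank representation for subspace clustering. Neurocomputing 145 (2014)
19. Zhang, H., Lin, Z., Zhang, C., Gao, J.: Relations among some low rank subspace recovery models. Neural Computation 27 (2015), arXiv:1412.2196
20. Zhang, Z., Xia, Y.: Minimal sample subspace learning: theory and algorithms. J. Mach. Learn. Res. 20 (2019), arXiv:1907.06032
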